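\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Gb}{R^{\mathrm{GV}}_b}
\newcommand{\Gs}{R^{\mathrm{GV}}_{srk}}
\allowdisplaybreaks

\begin{document}

\title{Binary and $q$-ary Codes Can Exceed the Gilbert--Varshamov Bound under the $b$-Symbol and Sum-Rank Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal redundancy of function-correcting codes (FCCs) under the $b$-symbol and sum-rank distances has recently been bounded from below by Plotkin-type arguments. The standard upper bound valid for all functions comes from the Gilbert--Varshamov (GV) bound. We show that, in suitable ranges, the GV bound is not asymptotically tight for either distance, even over the binary field. Our main result concerns the $b$-symbol distance. For every prime power $q$ and every even $b\ge18$, there is an open interval of relative distances on which linear systematic codes, of infinitely many lengths, are exponentially larger than the GV bound guarantees. For $q\ge16$ the same holds for every even $b\ge2$, which includes symbol-pair codes. In these ranges, every function has an FCC whose redundancy is below the function-independent GV value by a constant fraction. The codes are random algebraic geometry codes over $\F_{q^b}$. The gain in rate that we prove is small: it is of order $q^{-b/2}/b^2$ for fixed $q$, relative distance $1/2$ and large even $b$. For the sum-rank distance with $m\times m$ blocks, $m\ge2$, we show over every finite field that the GV bound is exceeded at all relative distances from an explicit threshold $1/2+O(1/m)$ up to the point where the bound vanishes.
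\end{abstract}

\section{Introduction}
A function-correcting code (FCC) appends redundancy to a message so that a prescribed function of the message survives a given number of channel errors. The notion is due to Lenz \textit{et al.} \cite{LBWY}, and its central parameter is the \textit{optimal redundancy}. An injective function is the hardest to protect, and an FCC for it is a systematic error-correcting code. The redundancy that suffices for all functions is therefore governed by the best trade-off between rate and distance in the underlying metric.

FCCs were developed for the $b$-symbol distance in \cite{AAY} and for the sum-rank distance in \cite{SS}. Sampath, Ummer and Rajan \cite{SUR} obtained simplified Plotkin-type lower bounds for arbitrary functions in both settings. Their $b$-symbol bound treats each window of $b$ symbols as a letter of an alphabet of size $q^b$ and uses the fact that all window positions contribute equally. Their sum-rank bound gains from the fact that a uniform $m\times m$ matrix, $m\ge2$, has mean rank below the Plotkin constant $m(1-q^{-m})$. In this paper we use related observations in the opposite direction, to show that good codes exist.

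The $b$-symbol distance was introduced in \cite{CB} for $b=2$ and in \cite{YBS} in general. Its Gilbert--Varshamov (GV) bound was studied in \cite{CB,CL,SF}, and a version for FCCs appears in \cite{AAY}. To our knowledge, the exponent of this bound has not been improved for any $q$ and any $b\ge2$. For the Hamming distance, Tsfasman, Vl\u{a}du\c{t} and Zink \cite{TVZ} improved the exponent for square $q\ge49$. For binary codes in the Hamming distance, the improvements that we know of, such as \cite{JV,GZ}, leave the exponent unchanged.

For the sum-rank distance, the GV bound is given in \cite{BGR,OPB}. It is exceeded over sufficiently large square fields by linearized algebraic geometry codes \cite{BC,BBGM}. Concatenated codes exceed the simplified form of the bound from \cite{OPB} for certain small fields, block sizes and ranges of distances \cite{LCLC}. An improvement by a logarithmic factor was obtained in \cite{ART}.

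Our $b$-symbol codes are algebraic geometry (AG) codes over $\F_{q^b}$ written out over $\F_q$. The designed distance of such a code controls only one window in every $b$. However, most words in a $b$-symbol ball have their zero windows spread evenly over the $b$ residue classes, so one class is enough to exclude them. The other words of the ball are exponentially fewer, and a random choice of the code avoids them. The argument succeeds when the Tsfasman--Vl\u{a}du\c{t}--Zink (TVZ) line over $\F_{q^b}$ lies above the $b$-symbol GV curve. For fixed $q$ and large even $b$, their gaps to the Singleton bound at relative distance $1/2$ are asymptotically
\[
q^{-b/2}\qquad\text{and}\qquad \frac{q-1}{\sqrt q\,\ln q}\,q^{-b/2},
\]
respectively. The second gap is the larger one for every $q$, although only by about two percent when $q=2$. The main contributions are the following.
\begin{itemize}
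\item Wherever the TVZ line over $\F_{q^b}$ lies above the $b$-symbol GV curve, linear systematic codes over $\F_q$ exceed that curve for infinitely many lengths (Theorem \ref{thm:main}). This lowers the redundancy that suffices for all functions (Corollary \ref{cor:fcc}).
\item When $q^b$ is a square, we determine exactly when this hypothesis holds on an interval of distances (Theorem \ref{thm:square}). It does for all $q$ and even $b\ge18$, and for all $q\ge16$ and even $b\ge2$. Theorem \ref{thm:size} bounds the gain from below for large square $q^b$.
\item For the sum-rank distance with $m\times m$ blocks, $m\ge2$, one trace condition on each redundancy block improves the GV bound. This holds for every $q$, on an explicit interval that starts at relative distance $1/2+O(1/m)$ and ends where the GV bound vanishes (Theorem \ref{thm:sr}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:prelim} collects the definitions and the facts about function fields that we use. Section \ref{sec:b} treats the $b$-symbol distance, first in general and then for square $q^b$. Section \ref{sec:sr} treats the sum-rank distance. Section \ref{sec:concl} lists the cases that remain open.

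\noindent\textit{Notations:} Throughout, $q$ is a prime power, $b\ge2$ and $Q=q^b$. Coordinates of a word in $\F_q^n$, $n\ge b$, are indexed by $0,\dots,n-1$ and are read modulo $n$. Unless a random code is specified, $\Pr$ and $\E$ refer to a uniformly random word. We write $\mathbb M=\F_q^{m\times m}$.

\section{Preliminaries}\label{sec:prelim}
\subsection{$b$-symbol distance}
\begin{defn}[$b$-symbol distance \cite{YBS}]
The $i$th window of $\mathbf x\in\F_q^n$ is $(x_i,\dots,x_{i+b-1})$. The weight $w_b(\mathbf x)$ is the number of nonzero windows, and $d_b(\mathbf x,\mathbf y)=w_b(\mathbf x-\mathbf y)$.
\end{defn}
Let $Z(\mathbf x)=n-w_b(\mathbf x)$ be the number of zero windows. When $b\mid n$, the windows with $b\mid i$ partition the coordinates. We call them \textit{aligned}, and let $Z_0(\mathbf x)$ be the number of aligned zero windows.
\begin{example}
For $b=2$ and $\mathbf x=(1,0,0,1,1,0)$, only window $1$ is zero. Thus $Z(\mathbf x)=1$ and $Z_0(\mathbf x)=0$.
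\end{example}

\subsection{Sum-rank distance}
\begin{defn}[Sum-rank distance \cite{BGR}]
The weight of $\mathbf X=(\mathbf X_1,\dots,\mathbf X_n)\in\mathbb M^n$ is $w_{srk}(\mathbf X)=\sum_i\rk(\mathbf X_i)$, and $d_{srk}(\mathbf X,\mathbf Y)=w_{srk}(\mathbf X-\mathbf Y)$.
\end{defn}

\subsection{Function-correcting codes and achievable rates}
\begin{defn}[Optimal redundancy \cite{AAY,SS}]
Let $f$ be a function on $\F_q^k$. A systematic encoder $\mathbf x\mapsto(\mathbf x,p(\mathbf x))\in\F_q^{k+r}$ is an FCC for $f$ against $t$ errors if messages with different values of $f$ receive codewords at $b$-symbol distance at least $2t+1$. The least possible $r$ is denoted by $r_b^f(k,t)$. For $f$ on $\mathbb M^k$, the quantity $r^f_{srk}(m,k,t)$ is defined in the same way using $d_{srk}$.
\end{defn}
\begin{defn}[Achievable rate]
A rate $R$ is achievable at $\delta$ under the $b$-symbol distance if, for infinitely many $n$, there is a linear systematic encoder $\F_q^k\to\F_q^n$ with $k\ge Rn$ whose nonzero codewords have weight greater than $\delta n$. The supremum of these rates is $\alpha_b(\delta)$. We define $\alpha_{srk}(\delta)$ in the same way, with $\F_q$-linear systematic encoders $\mathbb M^k\to\mathbb M^n$ and weights greater than $\delta mn$.
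\end{defn}
Such an encoder gives $r^f_b(k,t)\le n-k$ for every $f$ when $2t\le\delta n$. Likewise, it gives $r^f_{srk}(m,k,t)\le n-k$ when $2t\le\delta mn$. The GV bounds state that $\alpha_b\ge\Gb$ and $\alpha_{srk}\ge\Gs$, where
\begin{align*}
\Gb(\delta)&=-\lim_{n\to\infty}\frac1n\log_q\Pr[w_b(\mathbf x)\le\delta n],\\
\Gs(\delta)&=-\lim_{n\to\infty}\frac1{m^2n}\log_q\Pr[w_{srk}(\mathbf X)\le\delta mn].
\end{align*}
All our comparisons are with these exact exponents.

\subsection{Function fields}
We use the following facts from \cite{Sti}. Let $F/\F_Q$ be a function field of genus $g$ and class number $h$. It has exactly $h$ divisor classes of each degree. The Riemann--Roch space of a divisor $D$ satisfies $\dim\mathcal L(D)\ge\deg D+1-g$. For $0<y<1/Q$, the sum over all effective divisors $E$ satisfies
\begin{equation}\label{eq:zeta}
\sum_{E\ge0}y^{\deg E}=\frac{L(y)}{(1-y)(1-Qy)},\qquad L(y)=\prod_{j=1}^{2g}(1-\nu_jy).
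\end{equation}
Here $|\nu_j|=\sqrt Q$, and the functional equation gives $L(1/Q)=hQ^{-g}$.

Ihara's constant $A(Q)$ is the largest limit of $N/g$ along sequences of function fields over $\F_Q$ with $N$ rational places and genus $g\to\infty$. It is positive and finite. If $Q$ is a square, then $A(Q)=\sqrt Q-1$ \cite{Iha,TVZ,DV}. We write
\[
\gamma=1/A(q^b),
\]
so that the TVZ line over $\F_{q^b}$ is $R=1-\delta-\gamma$.

\section{Exceeding the GV Bound under $b$-symbol distance}\label{sec:b}
Three lemmas lead to Theorem \ref{thm:main}. The first describes the $b$-symbol ball. The second shows that a random AG code contains no word much more often than a random linear code does. The third combines these into a lower bound on the rate.

The difference $Z-bZ_0$ measures how far the aligned windows are from a fair sample of all windows. For real $\theta$ and $\eta$, define
\[
\psi(\theta,\eta)=\lim_{n\to\infty,\ b\mid n}\frac1n\ln\E\exp\bigl(\theta Z+\eta(Z-bZ_0)\bigr),\qquad \psi(\theta)=\psi(\theta,0).
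\]

\begin{lem}\label{lem:ball}
The following statements hold.
\begin{enumerate}
\item The limit $\psi(\theta,\eta)$ exists and is real analytic, and $\partial_\eta\psi(\theta,0)=0$.
\item For $\theta>0$ and $z=e^\theta$, the number $\lambda=qe^{\psi(\theta)}$ is the unique root greater than $\max\{q,z\}$ of
\begin{equation}\label{eq:char}
\lambda^{b-1}(\lambda-q)(\lambda-z)=(q-1)(z-1).
\end{equation}
\item The equation $\psi'(\theta_\delta)=1-\delta$ defines a bijection $\delta\mapsto\theta_\delta$ from $(0,1-q^{-b})$ to $(0,\infty)$. On this interval, $\Gb$ is positive and continuous, and
\begin{equation}\label{eq:gv}
\Gb(\delta)\ln q=\max_{\theta\ge0}\bigl[(1-\delta)\theta-\psi(\theta)\bigr]=(1-\delta)\theta_\delta-\psi(\theta_\delta).
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) Let $\mathbf T(\theta)$ be the following matrix indexed by $\F_q^{b-1}$. For $\mathbf y\in\F_q^b$, its entry in row $(y_1,\dots,y_{b-1})$ and column $(y_2,\dots,y_b)$ is $e^\theta/q$ if $\mathbf y=\mathbf 0$ and $1/q$ otherwise. All other entries are zero. If $I_i$ is the indicator that window $i$ is zero, then
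\[
\E\exp\Bigl(\sum_i\theta_iI_i\Bigr)=\operatorname{tr}\bigl(\mathbf T(\theta_0)\cdots\mathbf T(\theta_{n-1})\bigr).
\]
The product $\mathbf T(\theta_0)\cdots\mathbf T(\theta_{b-1})$ has positive entries, so its Perron root is simple and strictly dominant. The logarithm $\Lambda(\theta_0,\dots,\theta_{b-1})$ of this root is therefore real analytic, and
\[
\psi(\theta,\eta)=\tfrac1b\Lambda\bigl(\theta+(1-b)\eta,\ \theta+\eta,\dots,\theta+\eta\bigr).
\]
A cyclic shift of the factors preserves the spectrum of the product. Hence the $b$ partial derivatives of $\Lambda$ agree at $(\theta,\dots,\theta)$. The coefficients of $\eta$ above sum to zero, so $\partial_\eta\psi(\theta,0)=0$.

2) The left side of \eqref{eq:char} increases from $0$ to $\infty$ for $\lambda\ge\max\{q,z\}$, so the root exists and is unique. Give a state with exactly $j$ trailing zeros the value $c_j=(q-1)+(\lambda-q)\lambda^j>0$, for $0\le j\le b-1$. Then
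\[
(q-1)c_0+c_{j+1}=\lambda c_j\quad(j<b-1),\qquad (q-1)c_0+zc_{b-1}=\lambda c_{b-1},
\]
where the last equation is equivalent to \eqref{eq:char}. This is a positive eigenvector of $q\mathbf T(\theta)$, so $\lambda$ is the Perron root of that matrix.

3) Since $\mathbf T(\theta)$ is primitive, the convex functions $n^{-1}\ln\E e^{\theta Z}$ converge to $\psi(\theta)$ along all $n$. Thus $\psi$ is convex and $\psi(0)=0$. Also $\psi'(0)=q^{-b}$, because $\E Z=nq^{-b}$ (cf.\ \cite[Lemma 3]{SUR}). For $\theta\ge0$ we have $\theta-\ln q\le\psi(\theta)\le\theta$, where the lower bound comes from the zero word. Hence the analytic function $\psi'$ increases strictly from $q^{-b}$ to $1$ on $[0,\infty)$. This gives the bijection, and it shows that the maximum in \eqref{eq:gv} is attained at $\theta_\delta$ and is positive and continuous in $\delta$. As $\psi$ is finite and differentiable on $\mathbb R$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} identifies this maximum with the exponent of $\Pr[Z\ge(1-\delta)n]$.
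\end{IEEEproof}

We next define the random code. Averaging over divisor classes is due to Vl\u{a}du\c{t} \cite{Vla}; see also \cite{ABV} for weight distributions of AG codes. Random inner maps were used by Thommesen \cite{Tho} to reach the GV bound with concatenated codes. We need an estimate for individual words and prove it in full.

Let $F/\F_Q$ have genus $g$ and distinct rational places $P_1,\dots,P_N$, with $N\ge2$. Let $a$ be an integer with $g\le a<N$. In each divisor class of degree $a$, fix a representative whose support avoids all the $P_i$; this is possible by weak approximation. Choose one of these $h$ representatives $D$ uniformly. Independently, choose $(v_1,\dots,v_N)$ uniformly in $(\F_Q^*)^N$, and put
\begin{equation}\label{eq:code}
\mathcal C=\bigl\{(v_1\varphi(P_1),\dots,v_N\varphi(P_N)):\varphi\in\mathcal L(D)\bigr\}.
\end{equation}

\begin{lem}\label{lem:ag}
The code $\mathcal C$ has dimension at least $a+1-g$ over $\F_Q$, and each nonzero codeword has at most $a$ zero coordinates. For every nonzero $\mathbf c\in\F_Q^N$,
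\[
\Pr[\mathbf c\in\mathcal C]\le e^4N\,Q^{a+1-g-N}.
\]
\end{lem}
\begin{IEEEproof}
For nonzero $\varphi\in\mathcal L(D)$, the effective divisor $(\varphi)+D$ has degree $a<N$. It contains $P_i$ exactly when $\varphi(P_i)=0$. This bounds the number of zeros and shows that evaluation is injective, which gives the first two claims.

Let $\mathbf c$ have support $S$ of size $w\ge1$, and put $u=a-(N-w)$. If $u<0$, the probability is zero, so assume $u\ge0$. The evaluation of $\varphi$ has support $S$ exactly when
\[
(\varphi)+D=\sum_{i\notin S}P_i+E,
\]
where $E$ is effective of degree $u$ and contains no $P_i$ with $i\in S$. Let $M_u$ be the number of such $E$. Each $E$ determines $D$, and it determines $\varphi$ up to $Q-1$ scalars. Each resulting $\varphi$ gives the word $\mathbf c$ with probability $(Q-1)^{-w}$ over the $v_i$. Therefore
\begin{equation}\label{eq:Mu}
\Pr[\mathbf c\in\mathcal C]\le(Q-1)^{1-w}M_u/h.
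\end{equation}
Excluding $w$ rational places removes $w$ Euler factors $(1-y)^{-1}$ from \eqref{eq:zeta}. Hence, for $0<y<1/Q$,
\[
M_u\le y^{-u}(1-y)^w\frac{L(y)}{(1-y)(1-Qy)}.
\]
Take $y=(1-1/N)/Q$. Since $u\le N-1$ and $w\le N$,
\[
y^{-u}\le eQ^u,\qquad(1-y)^w\le e\Bigl(1-\frac1Q\Bigr)^w,\qquad\frac1{(1-y)(1-Qy)}\le\frac{NQ}{Q-1}.
\]
Since $Q\ge4$, we have $|1-\nu_j/Q|\ge1-Q^{-1/2}\ge Q^{-1/2}$. It follows that
\[
|1-\nu_jy|\le|1-\nu_j/Q|+\frac{1}{N\sqrt Q}\le\Bigl(1+\frac1N\Bigr)|1-\nu_j/Q|.
\]
As $g<N$, this gives $L(y)\le e^2L(1/Q)=e^2hQ^{-g}$. Substituting these estimates in \eqref{eq:Mu} yields $e^4NQ^{1+u-g-w}$, which is the stated bound.
\end{IEEEproof}

\begin{lem}\label{lem:rate}
For $0<\delta<1$ and $\theta,\eta\ge0$, we have $\alpha_b(\delta)\ge\min\{1-\gamma,\ B_\delta(\theta,\eta)\}$, where
\begin{equation}\label{eq:B}
B_\delta(\theta,\eta)=\frac{(1-\delta)\theta-\psi(\theta,\eta)+(1-\delta-\gamma)\eta}{\ln q+\eta}.
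\end{equation}
\end{lem}
\begin{IEEEproof}
Let $0<R<\min\{1-\gamma,B_\delta(\theta,\eta)\}$, and choose $\delta'\in(\delta,1)$ with $R<B_{\delta'}(\theta,\eta)$. Take function fields over $\F_Q$ with $N\to\infty$ and $g/N\to\gamma$. Put
\[
n=bN,\qquad a=g+\lceil RN\rceil-1,\qquad K=b\lceil RN\rceil.
\]
For large $N$ we have $g\le a<N$, and $ba=(R+\gamma)n+o(n)$.

Expand each coordinate of \eqref{eq:code} in a fixed basis of $\F_Q$ over $\F_q$, so that the $N$ coordinates become the aligned windows. By Lemma \ref{lem:ag}, the resulting code $\mathcal C\subseteq\F_q^n$ has dimension $k\ge K$ over $\F_q$. Its nonzero words satisfy $Z_0\le a$. Each nonzero word of $\F_q^n$ belongs to it with probability at most $e^4Nq^{K-n}$.

A word with $w_b\le\delta'n$ and $Z_0\le a$ satisfies
\[
\theta Z+\eta(Z-bZ_0)\ge(\theta+\eta)(1-\delta')n-\eta ba.
\]
We count such words by Markov's inequality. The expected number of nonzero codewords of weight at most $\delta'n$ is then at most
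\begin{align*}
&e^4Nq^K\exp\bigl(n\psi(\theta,\eta)-(\theta+\eta)(1-\delta')n+\eta ba+o(n)\bigr)\\
&\qquad=\exp\bigl(n(\ln q+\eta)(R-B_{\delta'}(\theta,\eta))+o(n)\bigr),
\end{align*}
which tends to zero.

It remains to obtain a systematic encoder. Let $K'=K+\lceil2\log_qn\rceil$, which is less than $n$ for large $n$. The expected number of nonzero codewords that vanish on the first $K'$ coordinates is at most $e^4Nq^{K-K'}\le e^4/n$. For large $N$, some $\mathcal C$ therefore contains no word of either kind. Its first $K'$ coordinates contain an information set of size $k$. Delete the other $K'-k=O(\log n)$ of these coordinates.

Deleting one coordinate preserves every window that does not contain it, so it lowers the weight by at most $b$. We obtain a linear systematic code of length $n-O(\log n)$ and dimension $k\ge Rn$. Its nonzero weights exceed $\delta'n-O(\log n)$, and hence exceed $\delta n$ for large $n$. Thus $R$ is achievable at $\delta$.
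\end{IEEEproof}

\begin{thm}\label{thm:main}
Let $q$ be a prime power, $b\ge2$ and $0<\delta<1-q^{-b}$. If
\begin{equation}\label{eq:hyp}
\Gb(\delta)<1-\delta-\frac1{A(q^b)},
\end{equation}
then $\alpha_b(\delta)>\Gb(\delta)$.
\end{thm}
\begin{IEEEproof}
By Lemma \ref{lem:ball}, $B_\delta(\theta_\delta,0)=\Gb(\delta)$ and
\[
\partial_\eta B_\delta(\theta_\delta,0)=\frac{1-\delta-\gamma-\Gb(\delta)}{\ln q}>0.
\]
Hence $B_\delta(\theta_\delta,\eta)>\Gb(\delta)$ for small $\eta>0$. Also $1-\gamma>\Gb(\delta)$ by \eqref{eq:hyp}. The result follows from Lemma \ref{lem:rate}.
\end{IEEEproof}

Write $G=\Gb(\delta)$. For $t=\lfloor\delta k/(2G)\rfloor$, the GV bound guarantees redundancy $(1/G-1+o(1))k$ for all functions. Theorem \ref{thm:main} improves this by a term linear in $k$.

\begin{cor}\label{cor:fcc}
Under the hypotheses of Theorem \ref{thm:main}, there is $c>0$ such that, for infinitely many $k$ and $t=\lfloor\delta k/(2G)\rfloor$, every function $f$ on $\F_q^k$ satisfies
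\[
r_b^f(k,t)\le(1/G-1-c)\,k.
\]
\end{cor}
\begin{IEEEproof}
The expression \eqref{eq:B} is continuous in $\delta$. The proof of Theorem \ref{thm:main} therefore shows that $(1+\varepsilon)G$ is achievable at $(1+\varepsilon)\delta$ for some $\varepsilon>0$. By fixing the last message symbols to zero and counting them as redundancy, we may take $k=\lfloor(1+\varepsilon)Gn\rfloor$. Then $2t\le(1+\varepsilon)\delta n$, and
\[
r_b^f(k,t)\le n-k\le\frac{k+1}{(1+\varepsilon)G}-k.
\]
This gives the claim for large $k$.
\end{IEEEproof}

\subsection{Explicit parameters when $q^b$ is a square}
For square $q^b$ the value of $A(q^b)$ is known, and \eqref{eq:hyp} can be decided in closed form.

\begin{thm}\label{thm:square}
Let $b\ge2$ and $q^b=\ell^2$ for an integer $\ell$. Then \eqref{eq:hyp} holds on a nonempty open subinterval of $(0,1-q^{-b})$ if and only if
\begin{equation}\label{eq:crit}
J(q,\ell):=\frac{\sinh\bigl(\frac12\ln q\bigr)}{\ell^{\ell/(\ell-1)}\sinh\bigl(\frac{\ln q}{2(\ell-1)}\bigr)}>1.
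\end{equation}
In particular, $\alpha_b(\delta)>\Gb(\delta)$ on such an interval whenever $q^b$ is a square, $q\ge q_0$ and $b\ge b_0$ for some column of the following table.
\[
\begin{array}{c|ccccccc}
q_0&2&3&4&5&7&9&16\\\hline
b_0&18&10&7&6&4&3&2
\end{array}
\]
\end{thm}
\begin{IEEEproof}
Taking $\theta=\ln q$ in \eqref{eq:gv} gives $1-\delta-\Gb(\delta)\le\psi(\ln q)/\ln q$. Equality holds at the $\delta$ for which $\theta_\delta=\ln q$. By continuity, \eqref{eq:hyp} holds on an open interval exactly when $\psi(\ln q)>\gamma\ln q$, where $\gamma=1/(\ell-1)$.

For $z=q$, equation \eqref{eq:char} reads $\lambda^{(b-1)/2}(\lambda-q)=q-1$, and its left side increases for $\lambda\ge q$. The condition $\lambda>q^{1+\gamma}$ is therefore equivalent to
\[
q^{(1+\gamma)(b-1)/2}\,(q^{1+\gamma}-q)<q-1.
\]
Put $x=\frac12\ln q$. Dividing by $2\sqrt q$ turns this inequality into $\ell^{1+\gamma}\sinh(\gamma x)<\sinh x$, which is \eqref{eq:crit}.

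Now regard $q>1$ and $\ell>2$ as independent real variables. The ratio $\sinh x/\sinh(\gamma x)$ increases with $x$, because $x\coth x$ is increasing and $\gamma<1$. Moreover,
\[
\ell^{1+\gamma}\sinh(\gamma x)=x\cdot\frac{\ell}{\ell-1}\cdot\ell^{1/(\ell-1)}\cdot\frac{\sinh(\gamma x)}{\gamma x},
\]
and the last three factors decrease with $\ell$. Thus $J$ increases in both variables, and it suffices to evaluate it at $q_0$ and $\ell_0=q_0^{b_0/2}$. The values, rounded down, are
\[
\begin{array}{c|ccccccc}
q_0&2&3&4&5&7&9&16\\\hline
\ell_0&512&243&128&125&49&27&16\\
J(q_0,\ell_0)&1.005&1.023&1.033&1.060&1.052&1.029&1.052
\end{array}
\]
and all of them exceed $1$.
\end{IEEEproof}

\begin{example}
For $q=2$ and $b=18$, the largest value of $1-\delta-\Gb(\delta)$ is about $0.001968$, and it is attained near $\delta=1/2$. It exceeds $\gamma=1/511\approx0.001957$.
\end{example}

Setting $b=1$ formally in \eqref{eq:crit} gives $1/(\sqrt q-1)<\log_q(2-1/q)$. This is the classical criterion of \cite{TVZ}, which requires a square $q\ge49$. For $b=2$, every prime power $q\ge16$ qualifies, including the primes.

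\subsection{Size of the improvement}
To estimate the gain we need an explicit upper bound on $\psi(\theta,\eta)$. Put
\[
\omega=(q-1)q^{-(b+1)/2},\qquad\kappa(\eta)=\frac1b\sum_{j=0}^{b-1}\cosh\Bigl(\eta\Bigl(j-\frac{b-1}2\Bigr)\Bigr).
\]

\begin{lem}\label{lem:runs}
If $\sigma_0,\sigma_1>0$ satisfy
\begin{equation}\label{eq:sig}
(1-e^{-b\sigma_0})(1-e^{-b\sigma_1})\ge\bigl(b\,\kappa(\eta)\,\omega\bigr)^2,
\end{equation}
then $\psi(\ln q+\sigma_0-\sigma_1,\ \eta)\le\sigma_0$.
\end{lem}
\begin{IEEEproof}
Let $\theta=\ln q+\sigma_0-\sigma_1$ and $b\mid n$. We show that
\begin{equation}\label{eq:goal}
e^{-n\sigma_0}\,\E\exp\bigl(\theta Z+\eta(Z-bZ_0)\bigr)\le n^2+2,
\end{equation}
by splitting the expectation according to the set of zero windows. The empty set contributes at most $e^{-n\sigma_0}$, and the full set contributes $e^{-n\sigma_1}$.

Any other set consists of $j\ge1$ maximal cyclic intervals $[u_l,v_l)$, where
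\[
0\le u_1<n,\qquad u_1<v_1<\dots<u_j<v_j<u_{j+1}=u_1+n.
\]
A word with this set of zero windows vanishes on $u_l,\dots,v_l+b-2$. It is nonzero at $v_l+b-1$ and at $u_{l+1}-1$. The gaps $s_l=u_{l+1}-v_l$ are therefore at least $b$, and these two nonzero positions coincide only when $s_l=b$. Put $\mu(b)=2$ and $\mu(s)=1$ for $s>b$. Since $\omega^2=(1-1/q)^2q^{-(b-1)}$, the probability of the set is at most
\[
\prod_{l=1}^j\omega^2q^{-(v_l-u_l)}\mu(s_l).
\]

Let $\rho(i)=((i-1)\bmod b)-(b-1)/2$. The increment $\rho(i+1)-\rho(i)$ is $1-b$ if $b\mid i$ and $1$ otherwise. Hence $Z-bZ_0=\sum_l(\rho(v_l)-\rho(u_l))$. Since $\rho(u_{j+1})=\rho(u_1)$, the set contributes to \eqref{eq:goal} at most
\begin{equation}\label{eq:prod}
\prod_{l=1}^j\omega^2\Bigl[e^{-\sigma_1(v_l-u_l)+\eta\rho(v_l)}\Bigr]\Bigl[\mu(s_l)e^{-\sigma_0s_l-\eta\rho(v_l+s_l)}\Bigr].
\end{equation}
The sum of $e^{\pm\eta\rho(i)}$ over any $b$ consecutive integers is $b\kappa(\eta)$. For any starting points $u$ and $v$, respectively, we obtain
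\begin{align*}
\sum_{s\ge1}e^{-\sigma_1s+\eta\rho(u+s)}&\le\frac{b\kappa(\eta)}{1-e^{-b\sigma_1}},\\
\sum_{s\ge b}\mu(s)e^{-\sigma_0s-\eta\rho(v+s)}\le\sum_{s\ge0}e^{-\sigma_0s-\eta\rho(v+s)}&\le\frac{b\kappa(\eta)}{1-e^{-b\sigma_0}}.
\end{align*}
In the second line, the term $s=0$ dominates the extra copy of the term $s=b$.

Drop the constraint $u_{j+1}=u_1+n$, and sum \eqref{eq:prod} over $u_{j+1},v_j,\dots,u_2,v_1$ in this order. By \eqref{eq:sig}, the result is at most $1$. There are at most $n^2$ choices of $(j,u_1)$, which proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{thm}\label{thm:size}
Fix $\delta\in(0,1)$ and $\varepsilon>0$, and put
\[
\Gamma=\frac{2\sqrt{\delta(1-\delta)}\;\omega}{\ln q},\qquad\beta=\frac{q^{-b/2}}{\Gamma}=\frac{\sqrt q\,\ln q}{2(q-1)\sqrt{\delta(1-\delta)}}.
\]
Let $q^b\to\infty$ along pairs $(q,b)$ for which $b\ge2$, $q^b$ is a square and $\beta\le1-\varepsilon$. Then $1-\delta-\Gb(\delta)=(1+o(1))\Gamma$, and
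\[
\alpha_b(\delta)-\Gb(\delta)\ge(6-o(1))\,\frac{(1-\beta)^2}{(b^2-1)\ln^2q}\;\Gamma.
\]
\end{thm}
\begin{IEEEproof}
Implied constants depend only on $\delta$ and $\varepsilon$. Put $\xi=1/((b^2-1)\ln^2q)$, so that $\xi=\Theta(1/\ln^2Q)$. Since $\omega\le Q^{-1/4}$ and $b\le\log_2Q$, we have $b\omega=o(\xi)$.

We first bound $\Gb$ from above. Take $\theta=\theta_\delta$ in Lemma \ref{lem:ball}, and put $\tau_0=\ln(\lambda/q)>0$ and $\tau_1=\ln(\lambda/z)>0$. Equations \eqref{eq:gv} and \eqref{eq:char} become
\begin{align*}
(1-\delta-\Gb(\delta))\ln q&=\delta\tau_0+(1-\delta)\tau_1,\\
(1-e^{-\tau_0})(1-e^{-\tau_1})&=\omega^2\,\frac{qe^{\tau_0-\tau_1}-1}{q-1}\,e^{-(b+1)\tau_0}.
\end{align*}
Suppose that $1-\delta-\Gb(\delta)\le\Gamma$. The first equation gives $\tau_0,\tau_1=O(\omega)$, and the second then gives $\tau_0\tau_1\ge\omega^2(1-O(b\omega))$. By the inequality of arithmetic and geometric means,
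\begin{equation}\label{eq:gap}
1-\delta-\Gb(\delta)\ge\Gamma(1-o(\xi)).
\end{equation}
If the supposition fails, then \eqref{eq:gap} holds trivially.

We next apply Lemma \ref{lem:runs}. Let $\eta\ge0$ satisfy $b\eta\to0$, so that $\kappa(\eta)\to1$. Put
\[
M=\frac1{\sqrt{\delta(1-\delta)}},\qquad c=\kappa(\eta)\,\omega\,(1+Mb\omega),\qquad\sigma_0=(1-\delta)Mc,\qquad\sigma_1=\delta Mc.
\]
Then $\sigma_0\sigma_1=c^2$, and $\sigma_0+\sigma_1\le2M\omega$ for large $Q$. By $1-e^{-y}\ge y(1-y/2)$, the left side of \eqref{eq:sig} is at least $b^2c^2(1-Mb\omega)$. Hence \eqref{eq:sig} holds for large $Q$. Moreover, $\theta=\ln q+\sigma_0-\sigma_1$ is then positive, and Lemma \ref{lem:runs} gives
\begin{equation}\label{eq:Bup}
1-\delta-B_\delta(\theta,\eta)\le\frac{\delta\sigma_0+(1-\delta)\sigma_1+\gamma\eta}{\ln q+\eta}
=\frac{\kappa(\eta)(1+o(\xi))\,\Gamma\ln q+\gamma\eta}{\ln q+\eta}.
\end{equation}
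For $\eta=0$ we have $B_\delta(\theta,0)\le\Gb(\delta)$. Together with \eqref{eq:gap}, this proves the first assertion.

Now take $\eta=12(1-\beta)\xi\ln q$. Then $b\eta=O(1/\ln Q)$, and
\[
\kappa(\eta)=1+(1+o(1))\frac{(b^2-1)\eta^2}{24}=1+6(1-\beta)^2\xi+o(\xi).
\]
Also $\gamma=1/(\sqrt Q-1)=(1+o(1))\beta\Gamma$. The right side of \eqref{eq:Bup} therefore equals
\[
\Gamma\,\frac{1+6(1-\beta)^2\xi+12\beta(1-\beta)\xi+o(\xi)}{1+12(1-\beta)\xi}=\Gamma\bigl(1-6(1-\beta)^2\xi+o(\xi)\bigr).
\]
Since $\gamma<\delta$ for large $Q$, Lemma \ref{lem:rate} shows that this quantity bounds $1-\delta-\alpha_b(\delta)$ from above. Comparison with \eqref{eq:gap} completes the proof.
\end{IEEEproof}

For $q=2$, the condition $\beta<1$ is $|1-2\delta|<\sqrt{1-2\ln^22}$, which includes $0.402\le\delta\le0.598$. For fixed even $b$ and $q\to\infty$ we have $\beta\to0$, so every fixed $\delta\in(0,1)$ is eventually covered.

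\section{Exceeding the GV Bound under sum-rank distance}\label{sec:sr}
The strict gap in \cite[Lemma 5]{SUR} between the mean rank and the Plotkin constant suggests that uniform redundancy blocks are not the best choice. It is classical that the optimality of a uniform input in such bounds depends on the positive definiteness of a kernel; see \cite{Jel}. Here the kernel is $z^{-\rk(\mathbf X-\mathbf Y)}$, and it has a negative Fourier coefficient for all but finitely many $z$ in $[1,q^{m-1}]$.

For $z>0$, put
\[
W_m(z)=\sum_{\mathbf Y\in\F_q^{m\times m}}z^{-\rk\mathbf Y},\qquad W_0(z)=1,\qquad\Delta(z)=-\frac{zW_m'(z)}{mW_m(z)}.
\]
Thus $m\Delta(z)$ is the mean rank under the weights $z^{-\rk\mathbf Y}$. It decreases strictly to zero as $z$ grows. For $0<\delta\le\Delta(1)$, let $z_\delta\ge1$ solve $\Delta(z_\delta)=\delta$. Cram\'er's theorem \cite{DZ} gives
\begin{equation}\label{eq:gvsr}
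\Gs(\delta)=\Phi(z_\delta),\qquad\text{where }\ \Phi(z)=1-\frac1{m^2}\log_q\bigl(z^{\delta m}W_m(z)\bigr).
\end{equation}
Note that $\Phi'(z_\delta)=0$, and that $\Gs$ vanishes at $\delta=\Delta(1)$.

The next lemma is a generating-function form of Delsarte's character sums for bilinear forms \cite{Del}. We include a direct proof.

\begin{lem}\label{lem:char}
Let $\chi$ be a nontrivial additive character of $\F_q$, and let $0\le i\le m$. Then
\[
H_{m,i}(z):=\sum_{\mathbf Y\in\F_q^{m\times m}}\chi(Y_{11}+\dots+Y_{ii})\,z^{-\rk\mathbf Y}=W_{m-i}(z/q^i)\prod_{l=0}^{i-1}\Bigl(1-\frac{q^l}z\Bigr).
\]
\end{lem}
\begin{IEEEproof}
The case $i=0$ is the definition of $W_m$. For $i\ge1$, write $\mathbf Y=\left(\begin{smallmatrix}y&\mathbf u\\\mathbf v&\mathbf Y'\end{smallmatrix}\right)$, fix $\mathbf Y'$ of rank $r$, and first sum $\chi(y)z^{-\rk\mathbf Y}$ over $y$.

If $\mathbf u$ is outside the row space of $\mathbf Y'$ or $\mathbf v$ is outside its column space, then $\rk\mathbf Y$ does not depend on $y$, and the sum is zero. Otherwise, write $\mathbf u=\mathbf a\mathbf Y'$ and $\mathbf v=\mathbf Y'\mathbf c$. The rank is $r$ for $y=\mathbf a\mathbf Y'\mathbf c$ and $r+1$ for all other $y$. The sum is then $\chi(\mathbf a\mathbf Y'\mathbf c)z^{-r}(1-1/z)$.

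The map $(\mathbf u,\mathbf v)\mapsto\mathbf a\mathbf Y'\mathbf c$ is a nondegenerate pairing of two $r$-dimensional spaces, so its character sum is $q^r$. Hence $H_{m,i}(z)=(1-1/z)H_{m-1,i-1}(z/q)$, and the formula follows by induction.
\end{IEEEproof}

\begin{thm}\label{thm:sr}
For every prime power $q$ and every $m\ge2$,
\[
\alpha_{srk}(\delta)>\Gs(\delta)\qquad\text{for all }\ \Delta(q^{m-1})\le\delta\le\Delta(1).
\]
Moreover, $\Delta(q^{m-1})=1/2+O(1/m)$, uniformly in $q$.
\end{thm}
\begin{IEEEproof}
Choose $j\in\{1,\dots,m-1\}$ with $q^{j-1}\le z_\delta\le q^j$. Let $V\subset\mathbb M$ be the hyperplane $Y_{11}+\dots+Y_{j+1,j+1}=0$. By orthogonality of characters and Lemma \ref{lem:char},
\[
\frac1{|V|}\sum_{\mathbf Y\in V}z^{-\rk\mathbf Y}=q^{-m^2}\bigl(W_m(z)+(q-1)H_{m,j+1}(z)\bigr)=:q^{-m^2(1+c(z))}\,W_m(z).
\]
The function $H_{m,j+1}$ is negative on $(q^{j-1},q^j)$ and has simple zeros at both endpoints. Hence $c(z)$ is positive on this interval and also has simple zeros at both endpoints.

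Fix $z\in(q^{j-1},q^j)$, and let $p:\mathbb M^k\to V^{n-k}$ be a uniformly random $\F_q$-linear map. For $\mathbf U\ne\mathbf 0$, the vector $p(\mathbf U)$ is uniform in $V^{n-k}$. The expected number of nonzero codewords $(\mathbf U,p(\mathbf U))$ of weight at most $\delta mn$ is therefore at most
\[
z^{\delta mn}\,W_m(z)^k\bigl(q^{-m^2(1+c(z))}W_m(z)\bigr)^{n-k}=q^{m^2[k(1+c(z))-n(\Phi(z)+c(z))]}.
\]
A code with no such word exists when the exponent is negative. Thus
\begin{equation}\label{eq:srb}
\alpha_{srk}(\delta)\ge\frac{\Phi(z)+c(z)}{1+c(z)}=\Phi(z)+\frac{c(z)\,(1-\Phi(z))}{1+c(z)}.
\end{equation}
We have $\Phi<1$ on $[1,\infty)$. If $z_\delta$ is interior to the interval, taking $z=z_\delta$ proves the inequality. If it is an endpoint, take $z$ in the interior at distance $s$ from it. Then $\Phi(z)=\Gs(\delta)-O(s^2)$, while the last term of \eqref{eq:srb} is at least a positive constant times $s$. The inequality follows for small $s$.

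Finally, the number of matrices of rank $r$ is $\prod_{l=0}^{r-1}(q^m-q^l)^2/(q^r-q^l)$, which is within absolute constant factors of $q^{r(2m-r)}$. At $z=q^{m-1}$, the weight of rank $r$ is therefore proportional to $q^{-(r-(m+1)/2)^2}$, up to such factors. The mean rank is $(m+1)/2+O(1)$, which proves the last statement.
\end{IEEEproof}

The bound \eqref{eq:srb} is continuous in $\delta$. The argument of Corollary \ref{cor:fcc} therefore applies throughout the range of Theorem \ref{thm:sr} with $\delta<\Delta(1)$. It lowers the GV upper bound on $r^f_{srk}(m,k,t)$, for all $f$, by a term linear in $k$.

\section{Conclusion}\label{sec:concl}
We showed that the GV bound does not in general give the redundancy needed to protect arbitrary functions under the $b$-symbol or sum-rank distance, even over the binary field. For the $b$-symbol distance, its exponent is improved wherever the TVZ line over $\F_{q^b}$ lies above it. This happens on an interval of distances for every $q$ and even $b\ge18$, and for symbol-pair codes with $q\ge16$. For the sum-rank distance with $m\times m$ blocks, $m\ge2$, the exponent is improved over every field from relative distance $1/2+O(1/m)$ up to the zero of the GV bound.

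The gains are small, the codes are not explicit, and the $b$-symbol codes are obtained only for an infinite set of lengths. Our results do not cover binary symbol-pair codes. For odd $b$ and prime $q$, applying Theorem \ref{thm:main} depends on good lower bounds for $A(q^b)$. The true asymptotic rate remains unknown for both distances.

\end{document}
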